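# Asynchronous Gossip with Constant Stepsizes: Silent Links Determine the Error at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Summary.** We bound the limiting error of the asynchronous gossip subgradient algorithm at an arbitrary confidence level. The bound is governed by the smallest spectral gap that remains after deleting links that can stay unused by chance. On every network, it is attained up to a universal constant. The same quantity determines the averaging time of randomized gossip when accuracy and confidence are prescribed separately. We also show that every graph has a neighbor selection rule that is optimal, within a constant factor, at all confidence levels at once.

## 1 Introduction

Ram, Nedić and Veeravalli [12] bound the limiting *expected* error of a gossip algorithm with uncoordinated constant stepsizes. In their algorithm an agent takes a step whenever it communicates, and the steps never shrink. If some links happen to stay silent, the agents behind them keep moving toward their own minimizers. Such episodes recur forever, even with exact subgradients. We ask how large the error is at confidence $1-\delta$, and which property of the network decides this.

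Two answers are known for pure averaging. The spectral gap determines the averaging time when the failure probability equals the accuracy [3]. The minimum cut determines the exponential decay rate of the failure probability as time tends to infinity on a fixed network [2]. Between these regimes, the usual second moment argument multiplies the inverse gap by $\ln(1/\delta)$, and optimization bounds for random networks inherit this product [5]. Exponential estimates are available for the spreading of a point mass [6], for averaging with exogenous loads on regular graphs [9], and for gradient methods with deterministic mixing [1]. To our knowledge, no earlier result identifies the dependence on $\delta$ on every network, even for averaging.

We identify it through a function $\tau(u)$ of the network, defined in (4). Proposition 1 expresses the averaging time through $\tau$. Propositions 2 and 4 show that the worst-case error of the algorithm, for problems with a sharp minimum, is proportional to $\tau(\ln(1/\delta))$. Propositions 3 and 4 determine the error of a single agent within a factor of order $\ln\ln(1/\delta)$. In Section 5 we show that the spectral gap and the minimum cut together can underestimate $\tau$ by a power of the network size. We then construct, on any graph, a selection rule for which the cost of confidence is additive and has the same order as on the complete graph.

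## 2 Problem, algorithm and assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the sum of absolute entries, and $e_i$ for the $i$-th unit vector. For a random vector $Y$, let $[Y]_u=(\mathsf E\|Y\|^u)^{1/u}$. By Markov's inequality, $\|Y\|\le \mathrm e[Y]_u$ with probability at least $1-\mathrm e^{-u}$, so $u$ plays the role of $\ln(1/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

There are $m$ agents on a graph $(V,\mathscr E)$, and agent $i$ holds a function $f_i$ on a set $X\subseteq\mathbb R^n$. At time $k$, a uniformly chosen agent $i$ wakes up and selects a neighbor $j$ with probability $P_{ij}>0$. Thus the active link $\ell_k$ equals $\ell=\{i,j\}$ with probability $p_\ell=(P_{ij}+P_{ji})/m$, independently of the history $\mathcal F_{k-1}$. Starting from $x_{i,0}\in X$, the algorithm of [12] sets

$$
v_k=\frac12\sum_{j\in\ell_k}x_{j,k-1},\qquad x_{i,k}=P_X[v_k-\alpha_i(\nabla f_i(v_k)+\epsilon_{i,k})]\quad\text{for } i\in\ell_k, \tag{1}
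$$

and leaves the other iterates unchanged. Here $P_X$ is the projection on $X$, $\nabla f_i$ is a subgradient, and $\alpha_i>0$.

**Assumption 1** *The graph is connected and $m\ge4$.*

**Assumption 2** *The set $X$ is convex and compact. Each $f_i$ is convex on a neighborhood of $X$, with subgradients of norm at most $C$ on $X$.*

**Assumption 3** *For $i\in\ell_k$, we have $\mathsf E[\epsilon_{i,k}\mid\mathcal F_{k-1},\ell_k]=0$ and $\mathsf E[\exp(\|\epsilon_{i,k}\|/\nu)\mid\mathcal F_{k-1},\ell_k]\le2$.*

Assumption 3 strengthens the variance bound of [12], which cannot give exponential tails. Put $G=C+\nu$ and $\eta_{i,k}=(C+\|\epsilon_{i,k}\|)/G$. Jensen's inequality gives

$$
\mathsf E[\mathrm e^{\eta_{i,k}}\mid\mathcal F_{k-1},\ell_k]\le \mathrm e. \tag{2}
$$

Agent $i$ updates with probability $\gamma_i=\sum_{\ell\ni i}p_\ell$, where $\gamma_i\ge1/m$ and $\sum_i\gamma_i=2$. Let $\omega_i=\gamma_i\alpha_i$, $\bar\omega=\max_i\omega_i$ and $\bar\alpha=\max_i\alpha_i$. We measure the error from a minimizer $x^*$ of $\sum_i\omega_if_i$ over $X$. When the $\omega_i$ are equal, $x^*$ minimizes $\sum_if_i$. Otherwise there is also a deterministic bias, which does not depend on the confidence level. Define

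$$
F(x)=\sum_i\omega_i(f_i(x)-f_i(x^*)),\qquad D_k=\Big(\sum_i\|x_{i,k}-x^*\|^2\Big)^{1/2},
$$

and let $\varrho(t)=\max\{\|x-x^*\|: x\in X,\ F(x)\le t\}$. By convexity, $\varrho(ct)\le c\varrho(t)$ for $c\ge1$.

## 3 Preliminaries

Let $x_k$ be the matrix with rows $x_{i,k}$, let $\bar y_k$ be the average row, and let $z_k$ have rows $z_{i,k}=x_{i,k}-\bar y_k$. For $\ell=\{i,j\}$ with a fixed orientation, write $\partial_\ell x=x_i-x_j$. If $\ell_k=\{i,j\}$, then

$$
x_k=W_kx_{k-1}+b_k,\qquad W_k=I-\tfrac12(e_i-e_j)(e_i-e_j)^T. \tag{3}
$$

The rows of $b_k$ vanish outside $\ell_k$, and $\|b_{i,k}\|\le G\alpha_i\eta_{i,k}$ on $\ell_k$. Note that $\|W_kx\|^2=\|x\|^2-\frac12\|\partial_{\ell_k}x\|^2$. Put $\bar W=\mathsf E W_k$ and $J=\mathbf 1\mathbf 1^T/m$.

For a set of links $B\subseteq\mathscr E$, define

$$
p(B)=\sum_{\ell\in B}p_\ell,\qquad \lambda_B=\min_{z\perp\mathbf 1,\ \|z\|=1}\ \sum_{\ell\notin B}p_\ell(\partial_\ell z)^2 .
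$$

Our bounds are stated in terms of

$$
\tau(u)=\max_{B\subseteq\mathscr E}\ \frac1{\lambda_B+p(B)/u},\qquad u\ge1. \tag{4}
$$

Roughly, with probability $\mathrm e^{-u}$ the set $B$ stays silent for $u/p(B)$ steps, and the remaining links need $1/\lambda_B$ steps to average. The function $\tau$ is nondecreasing, and $\tau(cu)\le c\tau(u)$ for $c\ge1$. We often write $\tau$ for $\tau(u)$.

Let $t_{\rm rel}=1/\lambda_\emptyset$; the spectral gap of $\bar W$ is $\lambda_\emptyset/2$. Let $\kappa$ be the least value of $p(B)$ over disconnecting sets $B$. Let $L=2(I-\bar W)$, let $R_\ell=\max_z(\partial_\ell z)^2/z^TLz$ be the effective resistance of $\ell$, and put $R=\max_{\ell\in\mathscr E}R_\ell$.

**Lemma 1.** *Let Assumption 1 hold. For every matrix $x$ with $z=(I-J)x$ and every $t>0$,*

$$
\sum_\ell p_\ell\min\{\|\partial_\ell x\|^2,t/u\}\ge\frac{\min\{\|z\|^2,t\}}{\tau(u)}. \tag{5}
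$$

*For $t=1$, equality holds for some unit vector $x\perp\mathbf 1$. Moreover,*

$$
\max\{t_{\rm rel},\,u/\kappa\}\le\tau(u)\le t_{\rm rel}+uR. \tag{6}
$$

*Proof.* The left side of (5) equals

$$
\min_B\Big\{\sum_{\ell\notin B}p_\ell\|\partial_\ell x\|^2+t\,p(B)/u\Big\}.
$$

Applying the definition of $\lambda_B$ to each column gives (5). Exchanging the minima over $B$ and over unit vectors $x\perp\mathbf 1$ gives the equality case.

For the lower bound in (6), take $B$ empty or a minimum cut. For the upper bound, let $z\perp\mathbf 1$ be a unit vector and put $Q=z^TLz\ge\lambda_\emptyset$. Since $\min\{s,1/u\}\ge s/(1+us)$ and $(\partial_\ell z)^2\le RQ$, the left side of (5) with $t=1$ is at least $Q/(1+uRQ)\ge1/(t_{\rm rel}+uR)$. $\square$

Since $\kappa\le\min_i\gamma_i\le2/m$ and $\alpha_i\le m\omega_i$, we have

$$
\tau(u)\ge mu/2,\qquad u\alpha_i\le2\tau(u)\,\omega_i. \tag{7}
$$

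The next lemma supplies the event used in the lower bounds.

**Lemma 2.** *Let Assumption 1 hold, and let $B$ attain the maximum in (4). Then $p(B)\le u/\tau$, and $B$ is silent during $s$ given steps with probability at least $\mathrm e^{-2su/\tau}$. There is a unit vector $\phi\perp\mathbf 1$ such that*

$$
\mathsf E[W_k\mid\ell_k\notin B]\,\phi=\rho\phi,\qquad \mathrm e^{-2/\tau}\le\rho\le1 .
$$

*Proof.* By (4) and (7), we have $p(B)\le u/\tau\le1/2$ and $\lambda_B\le1/\tau\le1/2$. Take $\phi$ attaining $\lambda_B$. Then $\rho=1-\lambda_B/(2-2p(B))\ge1-\lambda_B$. Both estimates follow from $1-t\ge\mathrm e^{-2t}$ on $[0,1/2]$. $\square$

We also need to sum the steps against weights that depend on later links.

**Lemma 3.** *Let Assumptions 1–3 hold. For $t$ in a finite interval, let $c_{j,t}\in[0,1]$ be functions of the links $\ell_{t+1},\ell_{t+2},\dots$. Suppose $\sum_jc_{j,t}\le\bar c_t$ for deterministic numbers $\bar c_t$. Then*

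$$
\Big[\sum_{t,j}c_{j,t}\|b_{j,t}\|\Big]_u\le2G\bar\omega\Big(\sum_t\bar c_t+2\tau(u)\Big).
$$

*Proof.* The sum is at most $2G\bar\alpha Y$, where $Y=\sum_t\sum_{j\in\ell_t}c_{j,t}\alpha_j\eta_{j,t}/(2\bar\alpha)$. Later links are independent of $\mathcal F_t$, so (2) remains true after conditioning on all links. For each $t$, the coefficients of the $\eta_{j,t}$ sum to at most 1. Convexity of the exponential therefore gives

$$
\mathsf E[\mathrm e^Y\mid\text{all links}]\le\prod_t\Big(1+\sum_{j\in\ell_t}c_{j,t}\alpha_j/\bar\alpha\Big).
$$

The earliest link occurs only in the first factor. Integrating the links in increasing order of time, we get $\mathsf E\mathrm e^Y\le\mathrm e^{y}$ with $y=(\bar\omega/\bar\alpha)\sum_t\bar c_t$. Since $(s_+)^u\le u^u\mathrm e^s$, it follows that $[Y]_u\le y+u$. Now use (7). $\square$

Finally, let $t_{\rm mix}$ be the least $s$ with $\max_i\|(\bar W^s-J)e_i\|_1\le1/2$. This maximum is nonincreasing, submultiplicative in $s$, and at most 2. Its sum over $s\ge0$ is therefore at most $3t_{\rm mix}$.

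## 4 Error Bounds

We begin with pure averaging. Let $T(\varepsilon,\delta)$ be the least $k$ such that $\mathsf P(\|W_k\cdots W_1z\|>\varepsilon)\le\delta$ for every unit vector $z\perp\mathbf 1$.

**Proposition 1.** *Let Assumption 1 hold, let $0<\delta\le\varepsilon\le1/4$, and put $u=\ln(1/\delta)/\ln(1/\varepsilon)$. Then*

$$
\tfrac18\,\tau(u)\ln(1/\varepsilon)\le T(\varepsilon,\delta)\le10\,\tau(u)\ln(1/\varepsilon).
$$

*Proof.* For $0\le s\le2$, we have $1-(1-s/2)^u\ge1-\mathrm e^{-us/2}\ge\frac13\min\{us,1\}$. Hence, by (5), a unit vector $z\perp\mathbf 1$ satisfies

$$
\mathsf E\|W_kz\|^{2u}=\sum_\ell p_\ell\big(1-\tfrac12(\partial_\ell z)^2\big)^u\le1-\frac u{3\tau}.
$$

By iteration and Markov's inequality, the failure probability at time $k$ is at most $\varepsilon^{-2u}\mathrm e^{-ku/(3\tau)}$. This is at most $\varepsilon^u=\delta$ once $k\ge9\tau\ln(1/\varepsilon)$. Rounding up gives the upper bound.

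Now let $k\le\frac18\tau\ln(1/\varepsilon)$, and start from the vector $\phi$ of Lemma 2. The set $B$ is silent up to time $k$ with probability at least $\delta^{1/4}$. Given this event, $\|W_k\cdots W_1\phi\|$ is at most 1 and has mean at least $\rho^k\ge\varepsilon^{1/4}$. So the failure probability is at least

$$
\delta^{1/4}(\varepsilon^{1/4}-\varepsilon)>\delta^{1/4}\varepsilon^{3/4}\ge\delta.\qquad\square
$$

The equality case of Lemma 1 gives $\tau(1)\le2t_{\rm rel}$, and (4) gives $\tau(u)/u\to1/\kappa$. Thus the two ends of Proposition 1 recover, up to constants, the results of [3] and [2]. Silencing a cut is the lower bound argument of [2]. At finite confidence, the decisive set $B$ need not disconnect the graph.

We next treat the algorithm. The proof combines (5) with an exponential drift argument in the manner of [7].

**Proposition 2.** *Let Assumptions 1–3 hold, and put $a=G\|\omega\|$. For all $u\ge1$,*

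$$
\limsup_{k\to\infty}\,[D_k]_u\lesssim\sqrt m\,\varrho\big(a^2\tau(u)\big)+a\,\tau(u).
$$

*Proof.* Translate so that $x^*=0$. Set $A=500$ and

$$
M=\sqrt m\,\varrho(Aa^2\tau)+Aa\tau,\quad\theta=\frac uM,\quad\beta=\frac{\theta a^2\tau}M,\quad N_k=\sqrt{D_k^2+M^2}.
$$

By (7),

$$
\theta G\alpha_i\le2/A,\qquad\theta^2G^2\sum_i\gamma_i\alpha_i^2\le2\beta,\qquad\beta\le A^{-2}. \tag{8}
$$

Condition on $\mathcal F_{k-1}$ and on $\ell_k=\ell$, and drop the index $k-1$. Let $y=W_kx$. Let $w$ have rows $-\alpha_i(\nabla f_i(v_k)+\epsilon_{i,k})$ for $i\in\ell$, and zero rows elsewhere. Put

$$
\mu_\ell=\min\{\|\partial_\ell x\|^2,N/\theta\},\qquad S=\sqrt{N^2-\mu_\ell/8+2\langle y,w\rangle+\|w\|^2}-N .
$$

The radicand equals $\|y+w\|^2$ plus a number that is at least $M^2$ and does not depend on $w$. Hence $S$ is 1-Lipschitz in $w$, and $N_k\le N+S$ by nonexpansiveness of the projection. Evaluating $S$ at $w=0$ gives

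$$
-\|w\|-\mu_\ell/(8N)\le S\le\|w\|.
$$

We now use $\mathrm e^t\le1+t+\frac12t^2\mathrm e^{t_+}$, concavity of the square root, and $\theta\mu_\ell\le N$ to obtain

$$
\mathrm e^{\theta S}\le1+\frac\theta N\Big(-\frac{\mu_\ell}{16}+\langle y,w\rangle+\frac{\|w\|^2}2\Big)+\Big(\theta^2\|w\|^2+\frac{\theta\mu_\ell}{64N}\Big)\mathrm e^{\theta\|w\|}. \tag{9}
$$

Let $\eta=\max_{i\in\ell}\eta_{i,k}$. Then $\mathsf E\mathrm e^\eta\le2\mathrm e$ and $\theta\|w\|\le4\eta/A$. Therefore

$$
\mathsf E\,\mathrm e^{\theta\|w\|}\le2,\qquad\mathsf E\big[\|w\|^2\mathrm e^{\theta\|w\|}\big]\le12G^2\sum_{i\in\ell}\alpha_i^2,
$$

where the second bound uses $\eta^2\le(4/\mathrm e)^2\mathrm e^{\eta/2}$. The subgradient inequality gives

$$
\mathsf E\langle y,w\rangle\le\sum_{i\in\ell}\alpha_i\big(f_i(0)-f_i(\bar y)+C\|z_i\|+C\|\partial_\ell x\|\big).
$$

We claim that $C\alpha_i\|\partial_\ell x\|\le\mu_\ell/128+32G^2\alpha_i^2$. If $\mu_\ell=\|\partial_\ell x\|^2$, this is Young's inequality. Otherwise $\|\partial_\ell x\|\le\sqrt2N=\sqrt2\theta\mu_\ell$, and the claim follows from (8).

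Substitute these estimates in (9), and note that $1/N\le\theta$. The terms in $\mu_\ell$ total $-\theta\mu_\ell/(64N)$, and the terms in $\alpha_i^2$ total at most $50\theta^2G^2\sum_{i\in\ell}\alpha_i^2$. Averaging over $\ell$, and using (8) and (5) with $t=NM$, we find

$$
\mathsf E[\mathrm e^{\theta(N_k-N)}\mid\mathcal F_{k-1}]\le1+100\beta-\frac\theta N\big(F(\bar y)+\Gamma\big), \tag{10}
$$

where

$$
\Gamma=\frac{\min\{\|z\|^2,NM\}}{64\tau}-a\|z\|.
$$

If $\|z\|\le M$, then $\Gamma\ge-16a^2\tau$. If $\|z\|\ge M$, then $N\ge\|z\|$ gives $\Gamma\ge a\|z\|\ge Aa^2\tau\|z\|/M$. Hence the right side of (10) is always at most $1+q$, where $q=116\beta<1$.

Suppose that $N\ge2M$. Since $N^2=\|z\|^2+m\|\bar y\|^2+M^2$, either $\|z\|$ or $\sqrt m\|\bar y\|$ is at least $N/2\ge M$. In the second case, convexity and $M/\sqrt m>\varrho(Aa^2\tau)$ give $F(\bar y)\ge Aa^2\tau\sqrt m\|\bar y\|/M$. In both cases,

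$$
F(\bar y)+\Gamma\ge Aa^2\tau N/(2M)-16a^2\tau,
$$

so the right side of (10) is at most $1-q$. Consequently,

$$
\mathsf E\,\mathrm e^{\theta N_k}\le(1-q)\,\mathsf E\,\mathrm e^{\theta N_{k-1}}+2q\,\mathrm e^{2u}.
$$

Thus $\limsup_k\mathsf E\,\mathrm e^{uN_k/M}\le\mathrm e^{3u}$. Using $t\le\mathrm e^{t-1}$, we get $\limsup_k[D_k]_u\le\mathrm e^2M$. The result follows from $\varrho(At)\le A\varrho(t)$. $\square$

If each $f_i$ is strongly convex with constant $\sigma_i$, then $\varrho(t)^2\le2t/\sum_i\omega_i\sigma_i$. In the limit, with probability at least $1-\mathrm e^{-u}$, we then have

$$
D_k^2\lesssim\frac{m\,a^2\tau(u)}{\sum_i\omega_i\sigma_i}+a^2\tau(u)^2 .
$$

If the minimum is sharp, meaning that for some $\varsigma\in(0,1]$,

$$
F(x)\ge\varsigma\,G\sqrt m\,\|\omega\|\,\|x-x^*\|\qquad\text{for all }x\in X, \tag{11}
$$

then $\limsup_k[D_k]_u\lesssim G\|\omega\|\tau(u)/\varsigma$.

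Bounding the error of one agent by $D_k$ can lose a factor $\sqrt m$. The next result avoids this loss. Its proof uses a telescoping estimate for squared differences that is familiar from load balancing [13].

**Proposition 3.** *Let Assumptions 1–3 hold. Let $u\ge2$ and $\Lambda=1+\ln u$. For every agent $i$,*

$$
\limsup_{k\to\infty}\,[x_{i,k}-x^*]_u\lesssim\varrho\big(a^2\tau(u)\big)+G\bar\omega\big(t_{\rm mix}+\Lambda\,\tau(u/\Lambda)\big).
$$

*Proof.* We have $\|\bar y_k-x^*\|\le D_k/\sqrt m$, $a\le G\bar\omega\sqrt m$ and $\tau(u)\le\Lambda\tau(u/\Lambda)$. By Proposition 2, it suffices to bound $\Delta_0=\limsup_k\max_i[z_{i,k}]_u$, which is finite by compactness. Fix $\Delta>\Delta_0$, and choose $k_0$ so that $[z_{i,k}]_u\le\Delta$ for all $i$ and all $k\ge k_0$.

Let $\pi$ be a deterministic probability vector, and put $h_s=\bar W^s(\pi-\mathbf 1/m)$. By (3),

$$
\pi^Tz_k=h_{k-k_0}^Tx_{k_0}+\sum_{t=k_0+1}^kh_{k-t}^Tb_t+\sum_{t=k_0+1}^kd_t,\qquad d_t=h_{k-t}^T(W_t-\bar W)x_{t-1}.
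$$

The first term tends to zero uniformly in $\pi$. Lemma 3 bounds the second by $2G\bar\omega(3t_{\rm mix}+2\tau)$ in the norm $[\cdot]_u$.

For the third term we use [11, Theorem 4.1]: martingale differences in a Hilbert space satisfy, for $u\ge2$,

$$
\Big[\sum_td_t\Big]_u\lesssim u\Big[\max_t\|d_t\|\Big]_u+\sqrt u\,\Big[\sum_t\mathsf E[\|d_t\|^2\mid\mathcal F_{t-1}]\Big]_{u/2}^{1/2}.
$$

Here $d_t$ equals $-\frac12(\partial_{\ell_t}h_{k-t})(\partial_{\ell_t}x_{t-1})$ minus its conditional mean. Since $0\preceq\bar W\preceq I$,

$$
\sum_{s\ge0}\sum_\ell p_\ell(\partial_\ell h_s)^2=2\sum_{s\ge0}h_s^T(I-\bar W)h_s\le2\sum_{s\ge0}\big(\|h_s\|^2-\|h_{s+1}\|^2\big)\le2\|h_0\|^2 .
$$

Also $|\partial_\ell h_s|\le\sqrt2\|h_0\|$ and $[\partial_\ell x_{t-1}]_u\le2\Delta$. It follows that $\sum_t\mathsf E\|d_t\|^u\le(2\sqrt2\|h_0\|\Delta)^u$. By Minkowski's inequality, the sum of conditional variances has $[\cdot]_{u/2}$ norm at most $2\|h_0\|^2\Delta^2$. Thus, for a universal $K$ and uniformly in $\pi$,

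$$
[\pi^Tz_k]_u\le o(1)+2G\bar\omega(3t_{\rm mix}+2\tau)+Ku\,\|\pi-\mathbf 1/m\|\,\Delta. \tag{12}
$$

We also have $[\pi^Tz_k]_u\le\Delta$ for every $\pi$.

Choose a universal $c\ge2$ such that $\varepsilon=\mathrm e^{-c\Lambda}\le1/(4Ku)$. Put $s=T(\varepsilon,\mathrm e^{-cu})$, so that $s\le10c\Lambda\tau(u/\Lambda)$ by Proposition 1. With $\pi_t=W_{t+1}\cdots W_{k+s}e_i$, relation (3) gives

$$
z_{i,k+s}=\pi_k^Tz_k+\sum_{t=k+1}^{k+s}(\pi_t-\mathbf 1/m)^Tb_t .
$$

Lemma 3 bounds the last sum by $4G\bar\omega(s+\tau)$. The vector $\pi_k$ is independent of $\mathcal F_k$. Since the links are identically distributed and independent, $\|\pi_k-\mathbf 1/m\|\le\varepsilon$ outside an event of probability at most $\mathrm e^{-cu}$. Conditioning on $\pi_k$, we use the bound $\Delta$ on that event and (12) off it. This yields

$$
\Delta_0\le G\bar\omega(6t_{\rm mix}+8\tau+4s)+\Delta/4+\mathrm e^{-2}\Delta .
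$$

Let $\Delta\downarrow\Delta_0$ and rearrange. $\square$

We now give lower bounds that hold on every network.

**Proposition 4.** *Let Assumption 1 hold, and let $u\ge2$, $w>0$ and $\nu=C>0$. Each of the following holds for some one-dimensional instance that satisfies Assumptions 2–3 and (11) with $\varsigma=1/128$.*

*(a) The stepsizes satisfy $w\le\|\omega\|\le2w$, and*

$$
\limsup_{k\to\infty}\,[D_k]_u\gtrsim G\|\omega\|\,\tau(u).
$$

*(b) All $\omega_i$ equal $w$, and*

$$
\limsup_{k\to\infty}\,\max_i\,[x_{i,k}-x^*]_u\gtrsim Gw\,\big(t_{\rm mix}+\tau(u)\big).
$$

*When $\tau(u)\ge2mu$, the subgradients in these instances are exact.*

*Proof.* Given a unit vector $\phi$, set $\omega_i=w(|\phi_i|+m^{-1/2})$ in (a) and $\omega_i=w$ in (b). Let

$$
X=[-2r,2r],\qquad f_i(x)=\frac C2\Big(\frac{|x|}{16}-g_ix\Big),\qquad|g_i|\le1,\quad\sum_i\omega_ig_i=0 .
$$

Then $x^*=0$ and $F(x)=C\|\omega\|_1|x|/32$. In both cases $\|\omega\|_1\ge\sqrt m\|\omega\|/2$, so (11) holds.

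Proposition 2 now bounds the limiting moments of $D_k$ independently of $r$. Choose $r\ge C\bar\alpha\tau$ so large that $\mathsf P(D_k\le r)\ge0.99$ for all large $k$. With exact subgradients, $D_k\le r$ implies that the projection is inactive during the next $\lfloor\tau\rfloor$ steps.

Put $\Omega=\sum_i\omega_i|\phi_i|$. If $\phi\perp\mathbf 1$, we can choose $g$ so that $g_i\phi_i\ge0$ for all $i$ and $\sum_i\omega_ig_i\phi_i\ge\Omega/2$. In (a), take $g_i=w\phi_i/\omega_i$. In (b), take $g_i=\operatorname{sign}\phi_i$ and scale it down on the larger of the two sign classes until $\sum_ig_i=0$. The other class carries half of $\|\phi\|_1$.

For such $g$, suppose that each agent updates with a probability in $[\gamma_i/2,2\gamma_i]$, the subgradients are exact, and the projection is inactive. The conditional mean of $\phi^Tb_t$ is then at least

$$
\frac C2\Big(\frac\Omega4-\frac{2\Omega}{16}\Big)=\frac{C\Omega}{16}. \tag{13}
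$$

*The term $\tau$, when $\tau\ge2mu$.* Take $B$, $\phi$ and $\rho$ from Lemma 2, and let $s=\lfloor\tau\rfloor$. Condition on the event that $D_k\le r$ and $B$ is silent at times $k+1,\dots,k+s$. For large $k$, this event has probability at least $0.99\,\mathrm e^{-2u}$. Since $p(B)\le1/(2m)\le\gamma_i/2$, relation (13) applies under this conditioning. Hence the conditional mean of $\phi^Tx_{k+s}-\rho^s\phi^Tx_k$ is at least

$$
\frac{C\Omega}{16}\sum_{t=0}^{s-1}\rho^t\gtrsim C\Omega\tau .
$$

By Jensen's inequality, $[\phi^Tx_k]_u+[\phi^Tx_{k+s}]_u\gtrsim C\Omega\tau$. In (a), conclude with $|\phi^Tx_k|\le D_k$ and $\Omega\ge w$. In (b), use $[\phi^Tx_k]_u\le\|\phi\|_1\max_i[x_{i,k}]_u$ and $\Omega=w\|\phi\|_1$.

*The term $\tau$, when $\tau<2mu$.* Choose $j$ with $\gamma_j\le2/m$, and take $\phi=e_j$ and $g=0$. Let the errors be independent and symmetric, with $\mathsf P(|\epsilon|>t)=\mathrm e^{-2t/\nu}$. Condition on the links and on the history before the last update of agent $j$ up to time $k$. Such an update exists with probability tending to 1. With probability at least $\frac12\mathrm e^{-2u}$, its error exceeds $\nu u$ in magnitude and pushes the iterate away from zero. In that case $|x_{j,k}|\ge\alpha_j\nu u\ge w\nu\tau/4$, which gives both bounds.

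*The term $t_{\rm mix}$ in (b).* Let $Z=\sum_{s\ge0}(\bar W^s-J)$, and choose $j$ to maximize $H=\|Ze_j\|_1$. Use the construction with exact subgradients and $\phi=Ze_j\perp\mathbf 1$; in (b), the normalization of $\phi$ plays no role. Then

$$
\mathsf E\,\phi^Tx_{k+1}-\mathsf E\,\phi^Tx_k=-\mathsf Ez_{j,k}+\mathsf E\,\phi^Tb_{k+1}.
$$

The conditional mean of $\phi^Tb_{k+1}$ is always at least $-C\Omega$, and (13) applies when $D_k\le r$. So the last term is at least $CwH/20$ for large $k$. Since $\phi^Tx_k$ is bounded, $\limsup_k\mathsf Ez_{j,k}\ge CwH/20$. Also, $\mathsf E|z_{j,k}|\le2\max_i[x_{i,k}]_u$.

It remains to show that $t_{\rm mix}\lesssim H$. The chain $\bar W$ is reversible, with holding probabilities at least $1/2$. By [10, Theorem 1.1], its mixing time is at most a universal multiple of the largest expected hitting time of a set $U$ with $|U|\ge m/4$. The function $\psi=Z\mathbf 1_U$ satisfies $|\psi_i|\le H$, and $(\bar W-I)\psi=|U|/m$ outside $U$. Optional stopping bounds the expected hitting time by $8H$.

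For (b), take whichever of the instances gives the larger bound. $\square$

Thus, under (11) with $\varsigma=1/128$, the worst-case limiting value of $[D_k]_u/(G\|\omega\|)$ has order $\tau(u)$ on every network. The same holds for quantiles. Indeed, for the instance in (a), the Paley–Zygmund inequality and Proposition 2 give, along a subsequence,

$$
\mathsf P\big(D_k\ge\tfrac12[D_k]_u\big)\ge\tfrac14\big([D_k]_u/[D_k]_{2u}\big)^{2u}\ge\mathrm e^{-Ku}
$$

with a universal $K\ge1$. Replace $u$ by $u/K$, and recall that $\tau(u/K)\ge\tau(u)/K$. For every $\delta$ below a universal constant, *the worst-case limiting $(1-\delta)$-quantile of $D_k/(G\|\omega\|)$ therefore has order $\tau(\ln(1/\delta))$.* For a single agent with equal $\omega_i$, the moment bounds of Propositions 3 and 4(b) differ by a factor of order at most $1+\ln u$.

## 5 Dependence on the Network

With uniform neighbor selection and degrees at most $d$, we have $R\le\max_\ell1/p_\ell\le md/2$. For bounded degrees, (6) and (7) show that $\tau(u)$ has order $t_{\rm rel}+mu$. On a ring, where $t_{\rm rel}\asymp m^3$, the bound of Proposition 2 at failure probability $\mathrm e^{-m^2}$ has the same order as the bound in expectation.

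In general, adding the spectral gap term and the minimum cut term does not give $\tau$.

**Example.** Place the agents on a ring. Each agent selects a uniformly random other agent with probability $\xi\in[1/m,1/2]$, and a uniformly random ring neighbor otherwise. Then

$$
\tau(u)\asymp m\big(\xi^{-1}+(u/\xi)^{2/3}+u\big). \tag{14}
$$

Here $t_{\rm rel}+u/\kappa\asymp m(\xi^{-1}+u)$. For $\xi=1/m$ and $u=m$, this sum has order $m^2$ and the second moment bound $u\,t_{\rm rel}$ has order $m^3$, while $\tau(u)\asymp m^{7/3}$.

To prove (14), note that by Lemma 1, $m/\tau(u)$ is comparable to the minimum over unit vectors $z\perp\mathbf 1$ of

$$
Q(z)=\sum_i\min\{(z_{i+1}-z_i)^2,1/u\}+\frac\xi m\sum_{i<j}\min\{(z_i-z_j)^2,1/u\}.
$$

Let $y_i$ be the distance from $z_i$ to a median entry of $z$. Then $\|y\|\ge1$, and the second term of $Q$ is at least $\frac\xi4\sum_i\min\{y_i^2,1/u\}$. If a ring term is truncated, then $Q\ge1/u$. If $\sum_i\min\{y_i^2,1/u\}\ge1/4$, then $Q\ge\xi/16$.

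In the remaining case, $(y-u^{-1/2})_+$ has norm at least $1/2$ and has $s$ nonzero entries, where $1\le s<m$. Its largest entry is at least $1/(2\sqrt s)$ and lies within $s$ ring links of a zero entry. Hence $Q\ge1/(4s^2)+\xi s/(4u)\gtrsim(\xi/u)^{2/3}$. This proves the upper bound in (14).

Conversely, a normalized full sine period on $s\ge4$ consecutive agents has $Q\lesssim s^{-2}+\xi\min\{1,s/u\}$. Taking $s=m$ gives the first term of (14). If $u\le\xi^{-2}$, taking $s\asymp(u/\xi)^{1/3}$ gives the second. If $u>\xi^{-2}$, the second term is dominated by the third, which follows from (7).

We close by showing that a suitable selection rule removes the intermediate regime on any graph. The argument adapts the Kiefer–Wolfowitz principle for optimal designs [8] to a separate budget for each agent. A different selection rule based on resistances is studied in [4].

**Proposition 5.** *Let Assumption 1 hold. Let $P^\circ$ maximize the concave function $\ln\det(L+J)$ over the row-stochastic matrices supported on $\mathscr E$, with zero entries allowed. For any selection rule $P$, the rule $P'=(P+P^\circ)/2$ satisfies*

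$$
\tau_{P'}(u)\le2\,t_{\rm rel}(P)+2mu\qquad\text{for all }u\ge1 .
$$

*If $t_{\rm rel}(P)$ is within a factor 2 of its infimum, then $\tau_{P'}(u)\le8\,\tau_{\tilde P}(u)$ for every rule $\tilde P$ and every $u\ge1$.*

*Proof.* The determinant is continuous on a compact set and positive for uniform selection. So a maximizer exists, and its support is connected. At $P^\circ$, the derivative of the objective with respect to $P_{ij}$ is

$$
\tfrac1m(e_i-e_j)^T(L+J)^{-1}(e_i-e_j)=R_{\{i,j\}}/m .
$$

By optimality, each agent gives positive probability only to those of its links that have the largest resistance.

Let $R^\circ$ be the largest resistance over all links of $\mathscr E$, and let $U$ be the set of endpoints of links that attain it. If $i\in U$ and $P^\circ_{ij}>0$, then $R_{\{i,j\}}=R^\circ$, and so $j\in U$. Therefore the matrix

$$
L_U=\frac1m\sum_{i\in U}\sum_jP^\circ_{ij}(e_i-e_j)(e_i-e_j)^T
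$$

has rank at most $|U|-1$. Since $0\preceq L_U\preceq L+J$,

$$
|U|\,R^\circ/m=\operatorname{tr}\big((L+J)^{-1}L_U\big)\le|U|-1 .
$$

Hence $R^\circ<m$.

The Laplacian of $P'$ dominates half of each of the two Laplacians. So $t_{\rm rel}(P')\le2t_{\rm rel}(P)$ and $R(P')\le2m$, and (6) gives the first claim. The second follows from $\tau_{\tilde P}(u)\ge\max\{t_{\rm rel}(\tilde P),mu/2\}$. $\square$

For example, consider two equal cliques joined by one link. Uniform selection has $\tau(u)\ge m^2u/4$. After mixing with $P^\circ$, the term that depends on the confidence is at most $2mu$. By (7), no network on $m$ agents does better in order.

## 6 Discussion

At high confidence, the worst-case error of gossip is accounted for, up to constants, by one kind of event: a fixed set of links stays silent while the other links behave typically. The spectral gap and the minimum cut correspond to the two extreme choices of this set.

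Several questions remain. The lower bound of Proposition 4(a) chooses the stepsizes, and for equal $\omega_i$ our single-agent bounds leave a factor $1+\ln u$. We have proved sharpness for problems with a sharp minimum, but not for the strongly convex class. Finally, we do not know how to approximate $\tau(u)$ efficiently for a given selection rule, although Proposition 5 produces a nearly optimal rule by convex optimization.

## References

1. Armacki A, Sayed AH (2025) High-probability convergence guarantees of decentralized SGD. arXiv:2510.06141
2. Bajović D, Xavier J, Moura JMF, Sinopoli B (2013) Consensus and products of random stochastic matrices: exact rate for convergence in probability. IEEE Trans. on Signal Processing 61:2557–2571
3. Boyd S, Ghosh A, Prabhakar B, Shah D (2006) Randomized gossip algorithms. IEEE Trans. on Information Theory 52:2508–2530
4. Can B, Soori S, Aybat NS, Dehnavi MM, Gürbüzbalaban M (2019) Randomized gossiping with effective resistance weights: performance guarantees and applications. arXiv:1907.13110
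5. Duchi JC, Agarwal A, Wainwright MJ (2012) Dual averaging for distributed optimization: convergence analysis and network scaling. IEEE Trans. on Automatic Control 57:592–606
6. Elboim D, Peres Y, Peretz R (2025) The edge-averaging process on graphs with random initial opinions. Proc. of the National Academy of Sciences 122
7. Hajek B (1982) Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability 14:502–525
8. Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. Canadian J. of Mathematics 12:363–366
9. Kraizberg D (2026) Dynamic averaging on regular graphs. arXiv:2607.00966
10. Peres Y, Sousi P (2015) Mixing times are hitting times of large sets. J. of Theoretical Probability 28:488–519
11. Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability 22:1679–1706
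12. Ram SS, Nedić A, Veeravalli VV (2010) Asynchronous gossip algorithm for stochastic optimization: constant stepsize analysis. In: Recent Advances in Optimization and its Applications in Engineering. Springer
13. Sauerwald T, Sun H (2012) Tight bounds for randomized load balancing on arbitrary network topologies. Proc. of IEEE Symposium on Foundations of Computer Science
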